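\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Piv}{\mathrm{Piv}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Combinatorial Curvature-Adaptive Bandit:\\
The Minimax $(1-c/e)$-Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a curvature-adaptive bandit (CAB) algorithm for choosing at most $k$ of
$n$ arms in each of $T$ rounds, when the only feedback is a noisy joint reward
with a monotone submodular mean. Earlier approximation-regret bounds for this
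model compete with a $1-1/e$ fraction of the optimum. CAB competes with the
fraction $1-c/e$, where $c\in[0,1]$ is the curvature of the mean reward. This is
the optimal offline ratio, and CAB does not need to know $c$. Its expected
$(1-c/e)$-regret is at most $64\,n^{1/3}k^{1/3}T^{2/3}$. We prove a lower bound
that matches up to a constant factor whenever $k$ and $n/k$ exceed an absolute
constant and $nk\le T\le (n/k)^{k/32}$. The $T^{2/3}$ barrier persists for every
ratio $1-\kappa c$ with $\kappa<1$, whereas $\sqrt T$ regret with polynomial
dependence on $n$ and $k$ is possible at $\kappa=1$.
\end{abstract}

\section{Introduction}

In a combinatorial multi-armed bandit problem, an agent repeatedly picks a set of
base arms and collects a random reward that depends on the whole set. Under
\emph{full-bandit feedback} this one number is all the agent sees. To learn what
an individual arm contributes, it may have to play sets that it already knows to
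be poor, and it must weigh that cost against the use it can make of the answer.

The mean reward is often monotone and submodular.\footnote{Write
$f(i\mid A)=f(A\cup\{i\})-f(A)$. The function $f$ is monotone if
$f(i\mid A)\ge0$ always, and submodular if $f(i\mid A)\ge f(i\mid A')$ whenever
$A\subseteq A'$ and $i\notin A'$.} This is the case when the seeds of a campaign
reach overlapping audiences, or when recommended items are partly redundant.
Exact maximization under a cardinality constraint $k$ is intractable, so the
agent is usually compared with $1-1/e$ times the optimum, the ratio of the greedy
algorithm \citep{nwf}.

For this benchmark, the stochastic-greedy bandit (SGB) of \citet{fourati} has
regret $\mathcal O(n^{1/3}k^{2/3}T^{2/3}\log(T)^{2/3})$. Later work has reduced
the regret considerably. \citet{nt} obtain
$\mathcal O(k\sqrt{nT\log(n/k)})$ with exact observations, and \citet{qa} obtain
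$\mathcal O(\min\{(k(n-k))^{1/3}T^{2/3},(n-k)k^3\})$ with noisy ones. These
bounds all allow the agent to lose about $37\%$ of the optimal reward in every
round, even when the arms hardly overlap.

Offline, such a loss can be avoided. If the curvature is $c$, meaning that no arm
loses more than a fraction $c$ of its individual value in the presence of other
arms, then the optimal ratio is $1-c/e$ \citep{svw}. The offline algorithms split
off a linear part of $f$ by evaluating sets of size $n-1$ and $n$. A bandit agent
cannot play those sets, and it does not know $c$. This leads to our question:
``\emph{Can the ratio $1-c/e$ be attained from full-bandit feedback without
knowing $c$, and what is the smallest possible regret at this ratio?}''

The ratio can be attained, and the minimax regret is
$\Theta(n^{1/3}k^{1/3}T^{2/3})$ up to horizons exponential in $k$. Compared with
the SGB theorem, the ratio rises to the optimal one for every curvature, the
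bound falls by a factor $k^{1/3}\log(T)^{2/3}$, and the result is tight.

\subsection{Contributions}

\begin{itemize}
\item We design CAB, which learns a fractional set of arms together with one
scalar that takes the place of the unknown ratio. Its analysis rests on an
inequality that bounds the shortfall from $1-c/e$ by a linear regret in these two
variables, with coefficients that do not involve $c$ (Lemma~\ref{lem:lin}).

\item We show that CAB has expected $(1-c/e)$-regret at most
$64\,n^{1/3}k^{1/3}T^{2/3}$ for all $n$, $k$, $T$ and $c$
(Theorem~\ref{thm:upper}). With another tuning, its $(1-1/e)$-regret is
$\mathcal O(nk)$ at every horizon when $c$ is bounded away from $1$
(Corollary~\ref{cor:free}).

\item We prove a matching lower bound, valid even if $c$ is known, for every
ratio $1-\kappa c$ with $\kappa<1$ (Theorem~\ref{thm:lower}). The condition
$\kappa<1$ cannot be relaxed (Theorem~\ref{thm:sqrt}).
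\end{itemize}

\subsection{Related Work}

\begin{table}[t]
\centering\small
\begin{tabular}{lccc}
\toprule
Reference & Noisy rewards & Ratio & Regret\\
\midrule
\citet{sg} & & $1-1/e$ & $\tilde{\mathcal O}(n^{1/3}k^{2}T^{2/3})$\\
\citet{nie} & \checkmark & $1-1/e$ & $\tilde{\mathcal O}(n^{1/3}kT^{2/3})$\\
\citet{fourati} & \checkmark & $1-1/e$ &
 $\tilde{\mathcal O}(n^{1/3}k^{2/3}T^{2/3})$\\
\citet{nt} & & $1-1/e$ & $\tilde{\mathcal O}(k\sqrt{nT})$\\
\citet{qa} & \checkmark & $1-1/e$ &
 $\mathcal O(\min\{n^{1/3}k^{1/3}T^{2/3},\,nk^3\})$\\
\midrule
CAB (Theorem~\ref{thm:upper}) & \checkmark & $1-c/e$ &
 $\mathcal O(n^{1/3}k^{1/3}T^{2/3})$\\
Any algorithm (Theorem~\ref{thm:lower}) & \checkmark & $1-c/e$ &
 $\Omega(n^{1/3}k^{1/3}T^{2/3})$\\
\bottomrule
\end{tabular}
\caption{Full-bandit results for monotone submodular rewards with $k\le n/2$.
Logarithms are hidden in $\tilde{\mathcal O}$. The lower bound holds for
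$T\ge nk$ in the range stated in Theorem~\ref{thm:lower}.}
\label{tab:related}
\end{table}

Curvature was introduced by \citet{cc}, who proved the ratio $(1-e^{-c})/c$ for
the greedy algorithm. \citet{svw} reached $1-c/e$, up to an arbitrarily small
loss, and showed that polynomially many value queries cannot do better.
\citet{hls} obtained $(1-c/e-\epsilon)$-regret online, when the entire reward
function is revealed after each round. We know of no earlier full-bandit
guarantee at this ratio.

Table~\ref{tab:related} lists the closest bandit results. The strongest is that
of \citet{qa}. For $k\le n/2$, our Theorem~\ref{thm:upper} attains the first term
of their bound at the larger ratio. Corollary~\ref{cor:free} replaces their
second term $nk^3$ by $nk/\lambda^2$ on instances with $c\le1-\lambda$. We claim
no improvement at $c=1$. There the two benchmarks coincide, and their bound is
the smaller one for $T\gg nk^4$.

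\citet{tjj} prove a $T^{2/3}$ lower bound for \emph{robust greedy regret}. Their
benchmark is not a prescribed fraction of the optimum, and their theorem does not
give a lower bound on the regret studied here. We use their idea that small sets
can be informative but costly, together with the idea of \citet{nw} of hiding the
optimum in a region where the function depends only on cardinality.

Several tools in the upper bound are also borrowed. The weighted marginals are
those of \citet{fw}, and adding a linear term to them is due to \citet{svw}. The
reduction to online linear optimization follows \citet{pa}. Probe sizes drawn
with probability proportional to $j^{-1/2}$ appear in \citet{nt}. \citet{qa}
combine feasible probes with a square-root regularizer, which goes back to
\citet{ab}, and with the bound $Y^2\le Y$ on rewards. Our additions are the
learned ratio and probing inside a pivotal sample. The latter avoids the repeated
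arms of sampling with replacement, which can waste a constant fraction of the
optimum even for linear rewards.

\section{Problem Statement}\label{sec:problem}

Let $\Omega=\{1,\dots,n\}$ be the set of base arms and let $1\le k\le n$. In
round $t=1,\dots,T$ the agent plays $S_t\subseteq\Omega$ with $|S_t|\le k$ and
observes a reward $Y_t\in[0,1]$. Given the past and the agent's random choices so
far, $Y_t$ has mean $f(S_t)$. The unknown function $f$ is monotone and submodular
with $f(\emptyset)=0$. Let $S^\star$ maximize $f$ over the playable sets. By
monotonicity we take $|S^\star|=k$.

Put $w_i=f(\{i\})$ and $w(A)=\sum_{i\in A}w_i$. The \emph{curvature} of $f$ is
the least $c\in[0,1]$ such that
\begin{equation}\label{eq:curv}
 f(i\mid A)\ge(1-c)\,w_i\qquad\text{whenever } i\notin A\text{ and }|A|<2k .
\end{equation}
The usual total curvature imposes \eqref{eq:curv} on sets of every size, so it is
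at least as large. All our theorems hold with either definition.

For $\kappa\in[0,1]$ the $(1-\kappa c)$-regret is
\begin{equation}
 \mathcal R_\kappa(T)=(1-\kappa c)\,Tf(S^\star)-\sum_{t=1}^TY_t .
\end{equation}
Our main object is $\mathcal R(T)=\mathcal R_{1/e}(T)$. It exceeds the
$(1-1/e)$-regret by $(1-c)Tf(S^\star)/e\ge0$.

\section{Proposed Algorithm}

CAB is given in Algorithm~\ref{alg:cab}. Its only tuning parameter is an
exploration rate $\epsilon\in(0,1/64]$. It uses $\alpha=1-1/e$, the uniform
vector $\bar x=(k/n,\dots,k/n)$, and
\[
 \mathcal X=\Big\{x\in[\epsilon k/n,1]^n:\sum_ix_i=k\Big\},\qquad
 D(y,x)=\sum_i\frac{(\sqrt{y_i}-\sqrt{x_i})^2}{\sqrt{x_i}} .
\]
With $Z=\sum_{j=1}^kj^{-1/2}\le2\sqrt k$, define also
\[
 \pi_j=\frac{1}{Z\sqrt j}\quad(1\le j\le k),\qquad
 \beta_j=\binom{k-1}{j}\int_0^1e^{s-1}s^j(1-s)^{k-1-j}\,ds\quad(0\le j<k).
\]
The beta integral gives $0\le\beta_j\le1/k$.

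\begin{algorithm}[t]
\caption{CAB}\label{alg:cab}
\begin{algorithmic}
\Require ground set $\Omega$, horizon $T$, cardinality $k$, rate $\epsilon$
\State $x\gets\bar x$, \ $a\gets1$, \ $\eta\gets\epsilon^2/\sqrt{nk}$, \
 $\eta'\gets\epsilon^2/(nk)$
\For{$t=1,\dots,T$}
 \State $r\gets1-\alpha/a$
 \State Draw $B\sim\Piv(x)$ and, independently, $J\sim\pi$
 \State Draw a uniform $J$-subset $R$ of $B$ and a uniform arm $I\in B$
 \State Independently pick a row below, play its set, observe $Y$, and form
 $\hat g$ and $\hat q$:
 \[
 \renewcommand{\arraystretch}{2.1}
 \begin{array}{cccc}
 \text{probability}&\text{set}&\hat g_i&\hat q\\ \hline
 1-3\epsilon&B&0&\dfrac{Y}{(1-3\epsilon)a^2}\\
 \epsilon&R&\dfrac{k\beta_{J-1}Y\,\one\{i\in R\}}{\epsilon a x_iJ\pi_J}&0\\
 \epsilon&B\setminus R&
 -\dfrac{k\beta_{k-J}Y\,\one\{i\in R\}}{\epsilon a x_iJ\pi_J}&0\\
 \epsilon&\{I\}&\dfrac{krY\,\one\{i=I\}}{\epsilon x_i}&-\dfrac{kY}{\epsilon a}
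 \end{array}
 \]
 \State $x\gets\argmax_{y\in\mathcal X}\{\eta\langle\hat g,y\rangle-D(y,x)\}$
 \State $a\gets$ the point of $[\alpha,1]$ nearest to $a+\eta'\hat q$
\EndFor
\end{algorithmic}
\end{algorithm}

The vector $x$ holds the inclusion probabilities of the arms. It is rounded by
\emph{pivotal sampling}, written $\Piv(x)$ \citep{dt,srinivasan}. We need the
following known properties \citep[see][]{djr}. The Appendix describes the
procedure and proves them.

\begin{lemma}\label{lem:piv}
Let $x\in[0,1]^n$ have integer sum $k$, and let $B\sim\Piv(x)$. Then $|B|=k$ and
$\mathbb P(i\in B)=x_i$. If $\psi$ is a nondecreasing set function that does not
depend on the presence of $i$, then
$\mathrm{Cov}(\one\{i\in B\},\psi(B))\le0$.
\end{lemma}

Most rounds play $B$. The others play a subset of $B$, so every action is
feasible. Rows two and three estimate a weighted marginal gain for many arms at
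once. Row four estimates the individual values $w_i$, and the scalar $a$ decides
how much weight they receive. Its update moves $a$ towards
$\E f(B)/\E w(B)$, so individual values count for more when the sampled sets are
nearly additive. The analysis does not require $a$ to converge.

The update of $x$ is a separable concave problem with one linear constraint, and
it reduces to a search for one multiplier. CAB stores $\mathcal O(n)$ numbers,
compared with $\mathcal O(k)$ for SGB.

\section{Regret Analysis}

Our main result is the following.

\begin{theorem}\label{thm:upper}
In the setting of Section~\ref{sec:problem}, CAB with any
$\epsilon\in(0,1/64]$ satisfies
\[
 \E[\mathcal R(T)]\le52\,\epsilon\,Tf(S^\star)+\frac{4nk}{\epsilon^2}.
\]
With $\epsilon^\star=\min\{1/64,(nk/T)^{1/3}\}$, its expected $(1-c/e)$-regret is
at most $64\,n^{1/3}k^{1/3}T^{2/3}$.
\end{theorem}

We first bound the shortfall of one round by a linear expression, then show that
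CAB estimates its coefficients, and finally sum over the rounds. Write
$V=f(S^\star)$ and $a^\star=1-c/e$, so that $a^\star-\alpha=(1-c)/e$.

For a set $B$, let $B_s$ keep each element of $B$ independently with probability
$s$. Define
\[
 \phi_i(B)=\int_0^1e^{s-1}\,\E\big[f(i\mid B_s\setminus\{i\})\big]\,ds .
\]
This quantity is nonnegative, is nonincreasing in $B$, and does not depend on
whether $i\in B$.

\begin{lemma}\label{lem:set}
For all sets $B$ and $O$ of size $k$, we have $\sum_{i\in B}\phi_i(B)\le f(B)$
and
\[
 \sum_{o\in O}\phi_o(B)-\sum_{i\in B}\phi_i(B)
 \ge\alpha f(O)-f(B)+(a^\star-\alpha)\,w(B).
\]
\end{lemma}

\begin{proof}
Let $h(s)=\E f(B_s)$. Then
$h'(s)=\sum_{i\in B}\E f(i\mid B_s\setminus\{i\})\ge0$, and therefore
$\sum_{i\in B}\phi_i(B)=\int_0^1e^{s-1}h'(s)\,ds\le f(B)$.

Fix $A\subseteq B$. Apply submodularity to the arms of $O\setminus A$ and
\eqref{eq:curv} to those of $O\cap A$. Then apply \eqref{eq:curv} while adding
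$A\setminus O$ to $O$. This gives
\begin{align*}
 \sum_{o\in O}f(o\mid A\setminus\{o\})
 &\ge f(O\cup A)-f(A)+(1-c)\,w(O\cap A)\\
 &\ge f(O)-f(A)+(1-c)\,w(A).
\end{align*}
Taking $A=B_s$, the difference in the lemma is at least
\[
 \int_0^1e^{s-1}\big[f(O)-h(s)-h'(s)+(1-c)\,s\,w(B)\big]\,ds .
\]
To finish, use $\int_0^1e^{s-1}ds=\alpha$, $\int_0^1se^{s-1}ds=1/e$, and
$\int_0^1e^{s-1}(h+h')\,ds=h(1)=f(B)$.
\end{proof}

For a state $(x,a)\in\mathcal X\times[\alpha,1]$, let $B\sim\Piv(x)$ and put
$F=\E f(B)$, $L=\langle w,x\rangle$ and $r=1-\alpha/a\in[0,1/e]$. Define
\begin{equation}\label{eq:field}
 g_i=\frac1a\,\E[\phi_i(B)\mid i\in B]+rw_i,\qquad
 q=\frac F{a^2}-\frac La .
\end{equation}
Neither expression involves $c$. In the next lemma the curvature enters only
through the comparator $a^\star$.

\begin{lemma}\label{lem:lin}
For every state $(x,a)$ and every set $O$ of size $k$,
\[
 f(O)-\frac F{a^\star}\le\langle g,\one_O-x\rangle+q\,(a^\star-a).
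\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:piv} with $\psi=-\phi_o$ gives
$\E[\phi_o(B)\mid o\in B]\ge\E\phi_o(B)$. Also,
$\sum_ix_i\E[\phi_i(B)\mid i\in B]=\E\sum_{i\in B}\phi_i(B)$ and $\E w(B)=L$.
Since $ar=a-\alpha\ge0$ and $w(O)\ge f(O)$, Lemma~\ref{lem:set} yields
\begin{align*}
 a\,\langle g,\one_O-x\rangle
 &\ge\alpha f(O)-F+(a^\star-\alpha)L+(a-\alpha)\big(f(O)-L\big)\\
 &=af(O)-F+(a^\star-a)L .
\end{align*}
Divide by $a$ and add $q(a^\star-a)$. The terms in $L$ cancel, leaving
\[
 f(O)-\frac Fa+\frac{F(a^\star-a)}{a^2}
 =f(O)-\frac F{a^\star}+\frac{F(a^\star-a)^2}{a^2a^\star}
 \ge f(O)-\frac F{a^\star}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:est}
Conditionally on the past, the estimates of one round satisfy $\E\hat g=g$,
$\E\hat q=q$, and
\[
 \hat g_i\le\frac{4k}{\epsilon x_i},\qquad
 \E\hat g_i^2\le\frac{21V+krw_i}{\epsilon x_i},\qquad
 \E\hat q^2\le\frac{3k^2V}{\epsilon}.
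\]
\end{lemma}

\begin{proof}
Fix $B$ with $i\in B$, and let $A_j$ be a uniform $j$-subset of
$B\setminus\{i\}$. Conditioning on the size of $B_s\setminus\{i\}$ shows that
\[
 \phi_i(B)=\sum_{j=0}^{k-1}\beta_j\,\E\big[f(A_j\cup\{i\})-f(A_j)\big].
\]
Given $J=j$, the event $i\in R$ has probability $j/k$. On that event $R$ has the
law of $A_{j-1}\cup\{i\}$, and $B\setminus R$ has the law of $A_{k-j}$. Hence
rows two and three contribute
\[
 \frac1{ax_i}\sum_{j=1}^k\Big(\beta_{j-1}\E f(A_{j-1}\cup\{i\})
 -\beta_{k-j}\E f(A_{k-j})\Big)=\frac{\phi_i(B)}{ax_i}
\]
to $\E[\hat g_i\mid B]$. Row four contributes $rw_i/x_i$. Since $\hat g_i=0$ when
$i\notin B$, we get $\E\hat g_i=g_i$. Rows one and four contribute $F/a^2$ and
$-L/a$ to $\E\hat q$.

The pointwise bound follows from $k\beta_j\le1$, $1/(J\pi_J)\le2\sqrt k$,
$2/\alpha<4$ and $r\le1$. For the second moments, $Y^2\le Y$ implies that the
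conditional mean of $Y^2$ is at most the value of the played set, which is at
most $V$. Each of rows two and three thus contributes to $\E\hat g_i^2$ at most
\[
 \epsilon x_i\sum_{j=1}^k\pi_j\,\frac jk\,\frac{V}{(\epsilon ax_ij\pi_j)^2}
 =\frac{VZ^2}{\epsilon a^2x_ik}\le\frac{4V}{\epsilon\alpha^2x_i}.
\]
Row four contributes at most $kr^2w_i/(\epsilon x_i)$. The claimed bound follows
from $8/\alpha^2<21$ and $r^2\le r$. Finally,
\[
 \E\hat q^2\le\frac V{(1-3\epsilon)\alpha^4}+\frac{k^2V}{\epsilon\alpha^2}
 \le7V+\frac{2.6\,k^2V}{\epsilon}\le\frac{3k^2V}{\epsilon}.\qedhere
\]
\end{proof}

The term $krw_i$ can be about $k$ times larger than $V$. The proof below does not
bound it by its maximum. One part of it is controlled by the update of $a$, and
the other part cancels.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
A subscript $t$ refers to round $t$. Set $G=TV$, $H=nk/\epsilon^2$, and
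\[
 \Lambda=\E\sum_tr_tL_t,\qquad
 \bar\Lambda=\E\sum_tr_t\langle w,\bar x\rangle,\qquad
 X=\E\sum_t\langle g_t,\one_{S^\star}-x_t\rangle .
\]

\emph{The scalar update.} By Lemma~\ref{lem:olo}(a) in the Appendix and
Lemma~\ref{lem:est}, every fixed $a\in[\alpha,1]$ satisfies
\begin{equation}\label{eq:a}
 \E\sum_tq_t(a-a_t)\le\frac1{2\eta'}+\frac{3\eta'k^2G}{2\epsilon}
 \le H+2\epsilon G .
\end{equation}
We have $q_t(\alpha-a_t)=r_tL_t-r_tF_t/a_t$ and $r_t/a_t\le1/(e\alpha)<0.6$.
Taking $a=\alpha$ in \eqref{eq:a} therefore gives
\begin{equation}\label{eq:Lambda}
 \Lambda\le0.6\,G+H+2\epsilon G\le G+H .
\end{equation}

\emph{The vector update.} As $x_{t,i}\ge\epsilon k/n$, Lemma~\ref{lem:est} gives
$\eta\hat g_{t,i}\sqrt{x_{t,i}}\le4\sqrt\epsilon\le1/2$. So
Lemma~\ref{lem:olo}(b) applies, and for every fixed $u\in\mathcal X$,
\begin{align}
 \E\sum_t\langle g_t,u-x_t\rangle
 &\le2H+\frac{2\epsilon}{\sqrt{nk}}\,
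 \E\sum_{t,i}\sqrt{x_{t,i}}\,(21V+kr_tw_i)\notag\\
 &\le2H+42\epsilon G+\epsilon(\Lambda+\bar\Lambda).\label{eq:x}
\end{align}
The second line uses $\sum_i\sqrt{x_{t,i}}\le\sqrt{nk}$ for the terms in $V$, and
$\sqrt{x_{t,i}}\le\frac12\sqrt{n/k}\,(x_{t,i}+k/n)$ for the terms in $w_i$.

Choose $u=(1-\epsilon)\one_{S^\star}+\epsilon\bar x\in\mathcal X$. Since
$\phi_i\ge0$, we have
$\langle g_t,\bar x\rangle\ge r_t\langle w,\bar x\rangle$. By
Lemma~\ref{lem:set}, $\langle g_t,x_t\rangle\le F_t/a_t+r_tL_t\le2V+r_tL_t$. The
left side of \eqref{eq:x} is thus at least
$(1-\epsilon)X+\epsilon(\bar\Lambda-\Lambda-2G)$. The terms in $\bar\Lambda$
cancel, and \eqref{eq:Lambda} gives
\[
 (1-\epsilon)X\le2H+44\epsilon G+2\epsilon\Lambda
 \le(2+2\epsilon)H+46\epsilon G .
\]
Since $\epsilon\le1/64$, it follows that $X\le3H+47\epsilon G$.

\emph{Combining the bounds.} Sum Lemma~\ref{lem:lin} over the rounds with
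$O=S^\star$, and use \eqref{eq:a} with $a=a^\star$:
\[
 TV-\frac1{a^\star}\,\E\sum_tF_t\le4H+49\epsilon G .
\]
Multiply by $a^\star\le1$. The conditional mean reward of round $t$ is at least
$(1-3\epsilon)F_t\ge F_t-3\epsilon V$, so
$\E[\mathcal R(T)]\le4H+52\epsilon G$.

If $(nk/T)^{1/3}\le1/64$, this is at most $56(nk)^{1/3}T^{2/3}$ for
$\epsilon=\epsilon^\star$. Otherwise
$\mathcal R(T)\le T\le64(nk)^{1/3}T^{2/3}$.
\end{proof}

The larger ratio can pay for exploration when the benchmark is lowered again.

\begin{corollary}\label{cor:free}
Let $\lambda\in(0,1]$ and $\epsilon=\lambda/150$. On every instance with
$c\le1-\lambda$ and at every horizon, the expected $(1-1/e)$-regret of CAB is
$\mathcal O(nk/\lambda^2)$.
\end{corollary}

\begin{proof}
This regret is at most $\E[\mathcal R(T)]-\lambda TV/e$, and
$52\epsilon\le\lambda/e$.
\end{proof}

\begin{remark}
Stationarity is not needed. Suppose the means $f_1,\dots,f_T$ are fixed in
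advance and each has curvature at most $c$. Lemmas~\ref{lem:set}
and~\ref{lem:lin} hold round by round for any $k$-set $O$. In the error terms,
$V$ serves only as an upper bound on playable values and can be replaced by $1$.
The same proof with $G=T$ then bounds
$(1-c/e)\max_{|O|\le k}\sum_tf_t(O)-\E\sum_tY_t$ by $64(nk)^{1/3}T^{2/3}$.
\end{remark}

\begin{remark}
If $T$ is unknown, restart CAB on blocks of lengths $1,2,4,\dots$, tuning
$\epsilon$ to each block. The first bound of Theorem~\ref{thm:upper} also covers
an unfinished block, so only the constant changes.
\end{remark}

\section{Lower Bound}

We now show that Theorem~\ref{thm:upper} has the right dependence on all of $n$,
$k$ and $T$.

\begin{theorem}\label{thm:lower}
Let $\kappa\in[0,1)$, $\delta=(1-\kappa)/5$ and $m=\lfloor n/k\rfloor$. Assume
$k,m\ge32/\delta^2$ and $T\le m^{\delta k/4}$. For every algorithm, even one that
is told the curvature, there is an instance with Bernoulli rewards on which
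\[
 \E[\mathcal R_\kappa(T)]\ge2^{-12}\delta^4\,
 \min\{T,\;n^{1/3}k^{1/3}T^{2/3}\}.
\]
\end{theorem}

In the hard instances, a nearly full set reveals nothing unless it already
contains many optimal arms. Smaller sets carry a weak signal, but each of them
costs a constant. Put
\[
 M=\frac{256}{\delta^2},\qquad
 \theta=\frac{\delta}{4M}\min\{1,(nk/T)^{1/3}\},\qquad
 N=\frac{4T\theta}{\delta}.
\]
Note that $\theta\le\delta/2\le1/10$. Let $\tau(s)$ equal $0$ on $[0,1-2\delta]$,
$\delta$ on $(1-2\delta,1]$, and $1$ on $(1,\infty)$. For $|O|\le k$ and
$S\subseteq\Omega$, write $y=|S\cap O|/k$ and $z=|S\setminus O|/k$, and define
\[
 f_O(S)=\frac{y+z-\theta\,\Gamma(y,z)}2,\qquad
 \Gamma(y,z)=\int_0^z\big(1-3\delta+\max\{y,\tau(s)\}\big)\,ds .
\]
Call a playable set $S$ \emph{small} if $|S|<(1-\delta)k$, and \emph{large}
otherwise. Call it a \emph{hit} if $|S\cap O|>\delta k$.

\begin{lemma}\label{lem:inst}
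The function $f_O$ is submodular, its marginal gains lie in
$[\frac{1-2\theta}{2k},\frac1{2k}]$, and its total curvature is at most
$\theta/(1-\theta)$. A large set that is not a hit has value
\begin{equation}\label{eq:sym}
 f_O(S)=\frac12\Big(\frac{|S|}k
 -\theta(1-2\delta)\Big(\frac{|S|}k-\delta\Big)\Big).
\end{equation}
If $|O|=k$, then $O$ is optimal, and the gap $(1-\kappa c)f_O(O)-f_O(S)$ of a
playable set $S$ is at least $-\theta/2$. It is at least $\delta\theta/2$ if $S$
is not a hit, and at least $\delta/4$ if $S$ is small.
\end{lemma}

\begin{proof}
Adding an arm of $O$ increases $k\Gamma$ by
\[
 \int_0^zk\big(\max\{y+1/k,\tau(s)\}-\max\{y,\tau(s)\}\big)\,ds .
\]
The integrand lies in $[0,1]$ and is nondecreasing in $y$. It vanishes for $s>1$
because $y+1/k\le1$. So this increment lies in $[0,1]$, is nondecreasing in $y$
and $z$, and is $0$ at $S=\emptyset$. Adding an arm outside $O$ increases
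$k\Gamma$ by the average of $1-3\delta+\max\{y,\tau(s)\}$ over $s\in[z,z+1/k]$.
This lies in $[1-3\delta,2-3\delta]$, is nondecreasing in $y$ and $z$, and is
$1-3\delta$ at $S=\emptyset$. Submodularity and the range of the marginals
follow. Each marginal starts at $(1-\theta)/(2k)$ or more and falls by at most
$\theta/(2k)$, which bounds the curvature.

A large set that is not a hit has $y\le\delta$ and $1-2\delta\le z\le1$. Then
\[
 \Gamma(y,z)=(1-3\delta)z+(1-2\delta)y+\delta(z-1+2\delta)
 =(1-2\delta)(y+z-\delta),
\]
which is \eqref{eq:sym}.

Now let $|O|=k$. Every set satisfies $f_O(S)\le|S|/(2k)$, and $f_O(O)=1/2$. Also
$\kappa c\le(1-5\delta)\theta/(1-\theta)\le(1-4\delta)\theta$, so the benchmark
is at least $\frac12(1-(1-4\delta)\theta)$. This gives the gap $-\theta/2$ in
general and the gap $(\delta-\theta)/2\ge\delta/4$ for small sets. A set that is
not a hit can be enlarged to size $k$ with arms outside $O$. By monotonicity and
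\eqref{eq:sym}, its value is at most $\frac12(1-(1-3\delta)\theta)$, which gives
the gap $\delta\theta/2$.
\end{proof}

Fix disjoint blocks $\Omega_1,\dots,\Omega_k$ of $m$ arms each. Draw
$o_j\in\Omega_j$ uniformly and independently, let $O=\{o_1,\dots,o_k\}$, and let
the rewards be Bernoulli with mean $f_O$. These instances differ only by a
relabeling of the arms, so they share one curvature. Let $\mathcal E$ be the
event that a hit is played in a round preceded by at most $N$ small plays.

\begin{lemma}\label{lem:hit}
For every algorithm, $\mathbb P(\mathcal E)\le\delta/4$.
\end{lemma}

\begin{proof}
Consider a modified game. Every large set receives a Bernoulli reward with mean
\eqref{eq:sym}. The first $\lfloor N\rfloor$ small plays are \emph{answered} with
a Bernoulli reward of mean $f_O(S)$, and later small plays receive $0$. The two
games can be coupled so that their rewards agree in all rounds before the first
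hit or the first unanswered small play. Hence $\mathbb P(\mathcal E)\le p$, where
$p$ is the probability of a hit in the modified game. Let $\mathcal T$ be the
transcript of actions and rewards in that game, and let $P_O$ be its law given
$O$.

\emph{One block.} The \emph{load} $\ell_j$ of block $j$ is the sum of
$|S_t\cap\Omega_j|/|S_t|$ over the answered nonempty small plays. Since
$\sum_j\ell_j\le N$, at most $k/M$ blocks have load above $MN/k$. Let $P_O^j$ be
the law of the transcript if, in addition, we stop answering small plays from the
one that would take $\ell_j$ above $MN/k$. By coupling,
\begin{equation}\label{eq:trunc}
 \sum_j\TV(P_O,P_O^j)\le\sum_jP_O(\ell_j>MN/k)\le k/M .
\end{equation}

Let $O_{-j}=O\setminus\{o_j\}$ and $Q_j=P^j_{O_{-j}}$. The law $Q_j$ does not
depend on $o_j$. The means $f_{O_{-j}}(S)$ and $f_O(S)$ agree unless $o_j\in S$.
In that case they differ by at most $\theta/k$, by the range of the marginals.
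That range also gives $f_O(S)\in[|S|/(4k),1/2]$. The divergence between Bernoulli
laws with means $\mu$ and $\nu$ is at most $(\mu-\nu)^2/(\nu(1-\nu))$. An
answered small play therefore contributes at most
$8\theta^2\one\{o_j\in S\}/(k|S|)$ to $\KL(Q_j\|P_O^j)$, and other plays
contribute nothing. Apply the chain rule and average over $o_j$. Using
$km\ge n/2$,
\[
 \E_{o_j}\KL(Q_j\|P_O^j)\le\frac{8\theta^2}{km}\cdot\frac{MN}k
 \le\frac{64MT\theta^3}{\delta nk}\le\frac1{M^2}.
\]
Pinsker's and Jensen's inequalities give $\E\,\TV(Q_j,P_O^j)\le1/M$. With
\eqref{eq:trunc},
\begin{equation}\label{eq:tv}
 \sum_j\E\,\TV(P_O,Q_j)\le2k/M .
\end{equation}

\emph{Total information.} Fix $O_{-j}$ and let $\bar P$ be the average of $P_O$
over $o_j$. Then $dP_O/d\bar P\le m$. For $v\in[0,m]$ and $m\ge3$ we have
$v\log v-v+1\le|v-1|\log m$, so
$\KL(P_O\|\bar P)\le2\,\TV(P_O,\bar P)\log m$. By the triangle inequality and
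convexity, $\E_{o_j}\TV(P_O,\bar P)\le2\,\E_{o_j}\TV(P_O,Q_j)$. Since the $o_j$
are independent, the chain rule for mutual information and \eqref{eq:tv} give
\[
 \mathrm I(O;\mathcal T)\le\sum_j\mathrm I(o_j;\mathcal T\mid O_{-j})
 \le\frac{8k}M\log m .
\]

\emph{Probability of a hit.} Let $p_0$ be the probability that $\mathcal T$
contains a hit for an independent copy of $O$. For a fixed playable $S$, the
count $|S\cap O|$ is a sum of independent indicators with total mean at most
$k/m$. The Chernoff bound and a union bound over the rounds yield
\[
 p_0\le T\Big(\frac e{\delta m}\Big)^{\delta k}
 \le Tm^{-\delta k/2}\le m^{-\delta k/4}.
\]
Data processing for the indicator of a hit gives
$\mathrm I(O;\mathcal T)\ge p\log(1/p_0)-\log2$. Consequently
\[
 p\le\frac{32}{\delta M}+\frac4{\delta k}
 \le\frac\delta8+\frac\delta8 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
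The expected regret is the expected sum of the gaps of the played sets. By
Lemma~\ref{lem:inst}, this sum is always at least $-T\theta/2$. Outside
$\mathcal E$ there are two cases. If no hit is played, the sum is at least
$T\delta\theta/2$. Otherwise more than $N$ plays are small, and the sum is at
least $N\delta/4-T\theta/2=T\theta/2\ge T\delta\theta/2$. Averaging over $O$ and
using Lemma~\ref{lem:hit},
\[
 \E[\mathcal R_\kappa(T)]
 \ge\frac{T\theta}2\big(\delta-2\,\mathbb P(\mathcal E)\big)
 \ge\frac{T\theta\delta}4
 =2^{-12}\delta^4\min\{T,(nk)^{1/3}T^{2/3}\}.
\]
Some fixed $O$ attains at least this average.
\end{proof}

For each fixed $\kappa\in[1/e,1)$, Theorems~\ref{thm:upper} and~\ref{thm:lower}
show that the minimax $(1-\kappa c)$-regret is
$\Theta(\min\{T,n^{1/3}k^{1/3}T^{2/3}\})$ in the stated range. At $\kappa=1$ the
exponent of $T$ changes, because full-size sets then carry enough information.
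The proof is in the Appendix.

\begin{theorem}\label{thm:sqrt}
There is a polynomial-time algorithm that does not know $c$ and satisfies
$\E[\mathcal R_1(T)]=\mathcal O(k^{5/2}\sqrt{nT})$.
\end{theorem}

\begin{remark}
Since $(1-e^{-c})/c\ge1-c/2$, Theorem~\ref{thm:lower} with $\kappa=1/2$ also
applies to the curvature ratio of the greedy algorithm. Settling for that ratio
does not reduce the order of the regret.
\end{remark}

\begin{remark}
Some upper limit on $T$ is necessary in Theorem~\ref{thm:lower}. Treating each
$k$-set as a separate arm gives regret $\mathcal O\big(\sqrt{\binom nkT}\big)$
against the optimum itself.
\end{remark}

\section{Conclusion}

The optimal curvature ratio $1-c/e$ is attainable from noisy full-bandit feedback
without knowledge of $c$. CAB attains it with regret
$\mathcal O(n^{1/3}k^{1/3}T^{2/3})$. Once $k$ and $n/k$ exceed a constant, no
algorithm improves this order for horizons from $nk$ up to an exponential in $k$.
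The hard instances have curvature of order $(nk/T)^{1/3}$. Our results do not
determine the minimax $(1-c/e)$-regret when $c$ is held fixed as $T$ grows.

\begin{thebibliography}{99}\small
\bibitem[Audibert and Bubeck(2009)]{ab}
J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic
bandits. \emph{COLT}, 2009.
\bibitem[Conforti and Cornu\'ejols(1984)]{cc}
M. Conforti and G. Cornu\'ejols. Submodular set functions, matroids and the
greedy algorithm. \emph{Discrete Applied Mathematics}, 7, 1984.
\bibitem[Deville and Till\'e(1998)]{dt}
J.-C. Deville and Y. Till\'e. Unequal probability sampling without replacement
through a splitting method. \emph{Biometrika}, 85, 1998.
\bibitem[Dubhashi et~al.(2007)]{djr}
D. Dubhashi, J. Jonasson, and D. Ranjan. Positive influence and negative
dependence. \emph{Combinatorics, Probability and Computing}, 16, 2007.
\bibitem[Filmus and Ward(2014)]{fw}
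Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via
non-oblivious local search. \emph{SIAM Journal on Computing}, 43, 2014.
\bibitem[Fourati et~al.(2024)]{fourati}
F. Fourati, C.~J. Quinn, M.-S. Alouini, and V. Aggarwal. Combinatorial
stochastic-greedy bandit. \emph{AAAI}, 2024. arXiv:2312.08057.
\bibitem[Harvey et~al.(2020)]{hls}
N. Harvey, C. Liaw, and T. Soma. Improved algorithms for online submodular
maximization via first-order regret bounds. \emph{NeurIPS}, 2020.
\bibitem[Nemhauser and Wolsey(1978)]{nw}
G. Nemhauser and L. Wolsey. Best algorithms for approximating the maximum of a
submodular set function. \emph{Mathematics of Operations Research}, 3, 1978.
\bibitem[Nemhauser et~al.(1978)]{nwf}
G. Nemhauser, L. Wolsey, and M. Fisher. An analysis of approximations for
maximizing submodular set functions I. \emph{Mathematical Programming}, 14, 1978.
\bibitem[Nie et~al.(2023)]{nie}
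G. Nie, Y. Nadew, Y. Zhu, V. Aggarwal, and C.~J. Quinn. A framework for adapting
offline algorithms to solve combinatorial multi-armed bandit problems with bandit
feedback. \emph{ICML}, 2023.
\bibitem[Nikolaou and Terzi(2026)]{nt}
I. Nikolaou and E. Terzi. Efficient online submodular maximization with bandit
feedback. arXiv:2611.11808, 2026.
\bibitem[Pedramfar and Aggarwal(2024)]{pa}
M. Pedramfar and V. Aggarwal. From linear to linearizable optimization.
\emph{NeurIPS}, 2024.
\bibitem[Quinn and Aggarwal(2026)]{qa}
C.~J. Quinn and V. Aggarwal. Approximation regret for combinatorial bandits via
feasible linearizations. arXiv:2612.26992, 2026.
\bibitem[Srinivasan(2001)]{srinivasan}
A. Srinivasan. Distributions on level-sets with applications to approximation
algorithms. \emph{FOCS}, 2001.
\bibitem[Streeter and Golovin(2008)]{sg}
M. Streeter and D. Golovin. An online algorithm for maximizing submodular
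functions. \emph{NeurIPS}, 2008.
\bibitem[Sviridenko et~al.(2017)]{svw}
M. Sviridenko, J. Vondr\'ak, and J. Ward. Optimal approximation for submodular
and supermodular optimization with bounded curvature. \emph{Mathematics of
Operations Research}, 42, 2017.
\bibitem[Tajdini et~al.(2024)]{tjj}
A. Tajdini, L. Jain, and K. Jamieson. Nearly minimax optimal submodular
maximization with bandit feedback. \emph{NeurIPS}, 2024. arXiv:2310.18465.
\end{thebibliography}

\appendix
\section{Lemmas and Proofs}

\begin{proof}[Pivotal sampling and proof of Lemma~\ref{lem:piv}]
The procedure is recursive. For $n=1$ the vector is integral and determines $B$.
Otherwise let $\sigma=x_1+x_2$, and replace arms $1$ and $2$ by one arm $*$.
\begin{itemize}
\item If $\sigma\le1$, set $x_*=\sigma$ and sample recursively. If $*$ is
selected, take arm $1$ with probability $x_1/\sigma$ and arm $2$ otherwise. If
$*$ is not selected, take neither.
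\item If $\sigma>1$, set $x_*=\sigma-1$ and sample recursively. If $*$ is
selected, take both arms. If not, take arm $1$ with probability
$(1-x_2)/(2-\sigma)$ and arm $2$ otherwise.
\end{itemize}
The choice between the two arms uses an independent coin. The size and the
marginals of $B$ follow by induction, and we prove the covariance bound by
induction too.

For $i>2$, fix the coin. Then $B$ is a nondecreasing function of the recursive
sample, so the induction hypothesis applies. The event $i\in B$ is independent of
the coin, so we may average over the coin.

For $i=1$ we may assume $0<x_1<1$. Write $\psi(B)=\psi(\one\{2\in B\},U)$ with
$U=B\setminus\{1,2\}$. If $\sigma\le1$, induction and monotonicity give
\[
 \E[\psi(B)\mid1\in B]=\E[\psi(0,U)\mid *\text{ selected}]
 \le\E\psi(0,U)\le\E\psi(B).
\]
If $\sigma>1$, they give
\[
 \E[\psi(B)\mid1\notin B]=\E[\psi(1,U)\mid *\text{ not selected}]
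 \ge\E\psi(1,U)\ge\E\psi(B).
\]
In both cases the covariance is nonpositive. The case $i=2$ is symmetric.
\end{proof}

The next lemma records the standard bounds for projected gradient ascent and
mirror ascent.

\begin{lemma}\label{lem:olo}
The iterates of Algorithm~\ref{alg:cab} have the following properties.
\begin{itemize}
\item[(a)] For $a\in[\alpha,1]$,
$\ \sum_t\hat q_t(a-a_t)\le\frac1{2\eta'}+\frac{\eta'}2\sum_t\hat q_t^2$.
\item[(b)] If $\eta\hat g_{t,i}\sqrt{x_{t,i}}\le1/2$ for all $t$ and $i$, then
for $u\in\mathcal X$,
\[
 \sum_t\langle\hat g_t,u-x_t\rangle\le\frac{2\sqrt{nk}}\eta
 +2\eta\sum_{t,i}x_{t,i}^{3/2}\hat g_{t,i}^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
For (a), projection onto an interval does not increase distances, so
\[
 (a_{t+1}-a)^2\le(a_t-a)^2-2\eta'\hat q_t(a-a_t)+(\eta'\hat q_t)^2 .
\]
Sum over $t$ and use $|a_1-a|\le1$.

For (b), $D$ is the Bregman divergence of $-2\sum_i\sqrt{x_i}$. First-order
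optimality of $x_{t+1}$ gives
\[
 \eta\langle\hat g_t,u-x_t\rangle\le D(u,x_t)-D(u,x_{t+1})
 +\big[\eta\langle\hat g_t,x_{t+1}-x_t\rangle-D(x_{t+1},x_t)\big].
\]
Write $\sqrt{x_{t+1,i}}=(1+s)\sqrt{x_{t,i}}$ and
$v=\eta\hat g_{t,i}\sqrt{x_{t,i}}\le1/2$. Coordinate $i$ of the bracket equals
\[
 \sqrt{x_{t,i}}\,\big(2vs-(1-v)s^2\big)
 \le\sqrt{x_{t,i}}\,\frac{v^2}{1-v}\le2\eta^2x_{t,i}^{3/2}\hat g_{t,i}^2 .
\]
Sum over $t$ and use
$D(u,\bar x)\le\sqrt{n/k}\sum_i(u_i+k/n)=2\sqrt{nk}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
We combine the classical exchange argument for local search \citep{nwf} with the
MOSS algorithm. On $K$ arms with rewards in $[0,1]$, MOSS has expected regret at
most $49\sqrt{KT'}$ over a known horizon $T'$ \citep{ab}. For $T'<K$ this bound
is trivial. We pass to MOSS a Bernoulli variable with mean $Y_t$ in place of
$Y_t$, so that the rewards of each arm are i.i.d.

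For a $k$-set $S$, let $d(S)=(1-c)V-f(S)$. Let $\mathcal N(S)$ consist of $S$ and
all sets obtained from it by exchanging one arm, so that
$|\mathcal N(S)|\le nk$. Pair the arms $o\in S^\star\setminus S$ with the arms
$i\in S\setminus S^\star$. By \eqref{eq:curv} and submodularity, the gains of
these at most $k$ exchanges sum to
\[
 \sum_{(o,i)}\big[f(o\mid S\setminus\{i\})-f(i\mid S\setminus\{i\})\big]
 \ge(1-c)\,w(S^\star\setminus S)+f(S\cap S^\star)-f(S)\ge d(S).
\]
Hence $\min_{S'\in\mathcal N(S)}d(S')\le(1-1/k)\,d(S)$. When $d(S)\le0$, this
holds with $S'=S$.

Let $\gamma=1+1/k$, and start from any $k$-set $S^{(0)}$. Phase $j\ge1$ runs MOSS
on $\mathcal N(S^{(j-1)})$ for $T_j=\lceil\gamma^j\rceil$ rounds. The set
$S^{(j)}$ is the one played in a uniformly random round of that phase. When the
next phase no longer fits in the horizon, the algorithm plays its current set
until the end.

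Put $d_j=\E\,d(S^{(j)})$. The expected regret of phase $j$ is $T_jd_j$, and
\[
 d_j\le(1-1/k)\,d_{j-1}+49\sqrt{nk}\,\gamma^{-j/2}.
\]
Since $d_0\le1$ and $(1-1/k)\sqrt\gamma\le1-1/(2k)$, induction gives
$d_j\le C\gamma^{-j/2}$ with $C=98k\sqrt{nk}$. Suppose $j^\star$ phases are
completed. Then $\gamma^{j^\star}\le T$, and at most $4\gamma^{j^\star}$ rounds
remain. As $1-\gamma^{-1/2}\ge1/(4k)$,
\[
 \E[\mathcal R_1(T)]\le2C\sum_{j=1}^{j^\star}\gamma^{j/2}+4C\gamma^{j^\star/2}
 \le(8k+4)\,C\sqrt T=\mathcal O(k^{5/2}\sqrt{nT}).\qedhere
\]
\end{proof}

\end{document}
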